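# A voting method for generalized variational inequalities with dual solutions and faulty evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized variational inequalities in $\mathbb R^n$ when an evaluation returns a single vector, which may be arbitrary with conditional probability up to $\rho$. Suppose that the dual problem is solvable and that the mapping is upper semicontinuous with nonempty compact convex values. For every $\rho<1/2$ we give a method whose whole sequence converges almost surely to a solution. No method achieves this for $\rho=1/2$. For fixed $n\ge3$ we also find a second exact threshold: on normalized bounded problems, a Goldstein-type $\varepsilon$-solution can be found with $\varepsilon^{-o(1)}$ evaluations if and only if $\rho<1/(\lceil n/2\rceil+2)$. Only evaluations are counted. A variant for continuous mappings with nonconvex values covers, at $\rho=0$, all problems treated by the convergence theorem of Zhu and Tang.

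**Keywords:** Generalized variational inequality, dual variational inequality, faulty oracle, van Kampen–Flores theorem.

**MSC:** 90C33, 90C60, 52A35.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:C\rightrightarrows\mathbb R^n$. The generalized variational inequality GVI$(F,C)$ asks for $x\in C$ and $\xi\in F(x)$ with
$$\langle\xi,y-x\rangle\ge0\qquad\forall y\in C.$$
A point $x^*\in C$ is a *dual solution* if
$$\langle\eta,y-x^*\rangle\ge0\qquad\forall y\in C,\ \forall\eta\in F(y).\tag{1.1}$$

For continuous single-valued mappings with a dual solution, Ye and He [14] obtained convergence of a whole sequence by projecting onto all the half-spaces (1.1) found so far. Zhu and Tang [15, Theorem 4.4] extended this result to set-valued mappings, assuming:

**(H1)** a dual solution exists;

**(H2)** $F$ is upper and lower semicontinuous, with nonempty compact values.

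They gave no rate. Burachik and Díaz Millán [2] proved a closely related theorem. Konnov's combined relaxation methods [4] handle upper semicontinuous convex-valued mappings through an inner search for a direction. More recently, Anagnostides, Farina, Sandholm and Zhang [1] obtained complexity polynomial in $n$ and $\log(1/\varepsilon)$ for Lipschitz single-valued mappings under (H1). Soleymani, Farina and Jaillet [10] did so for set-valued mappings with a resolvent oracle.

These methods trust every evaluation, at least up to a small error. In [15], one wrong half-space can exclude all solutions permanently. Suppose instead that each evaluation is wrong with probability up to $\rho$. If $F$ is single-valued, or if the whole set $F(z)$ is returned, repetition and a majority vote remove the faults, as in classical searching with lies [9]. If only one element of $F(z)$ is returned, the correct answers may all differ and no majority need exist.

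The known remedy is to replace the answers by a centerpoint. This tolerates a fraction of faults below $1/(n+1)$, which is the exact limit for recovering a point in the convex hull of the correct answers [8]. Related convexity arguments appear in corruption-robust search [5]. The Byzantine-tolerant methods of [12] concern single-valued variational inequalities under monotonicity-type and variance assumptions.

In this paper we show that GVI$(F,C)$ can be solved beyond that limit. Put
$$\rho_n:=\frac1{\lceil n/2\rceil+2}.$$
Theorem 4.1 gives almost sure convergence to a solution for every $\rho<1/2$, when a dual solution exists and $F$ is upper semicontinuous with compact convex values. For fixed $n\ge3$ and normalized bounded problems of this class, Theorem 4.5 gives the following worst-case numbers of evaluations for an $\varepsilon$-solution (Definition 2.1).

| fault rate | evaluations as $\varepsilon\to0$ |
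|---|---|
| $\rho<\rho_n$ | $\varepsilon^{-o(1)}$ |
| $\rho_n\le\rho<1/2$ | between $c\,\varepsilon^{-1/n}$ and $\varepsilon^{-25\rho n}$ |
| $\rho\ge1/2$ | no finite number suffices |

The method never tries to reconstruct a correct value. It chooses the evaluation point so that any batch of answers must vote out many candidates. The main geometric tool for this choice is the van Kampen–Flores theorem. The matching lower bound uses a segment and a moment curve in skew affine subspaces.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball and $P_E$ for the orthogonal projection onto a subspace $E$. Finite families are counted with multiplicity. An *$h$-net* of a bounded set is a maximal subset with mutual distances greater than $h$. Constants may depend on $n$ and on the other fixed parameters.

An *evaluation* at $z\in C$ returns an *answer* $\xi\in\mathbb R^n$. Our assumptions are the following.

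**(H1$_\rho$)** There is $x^*\in C$ such that each answer, conditionally on the past and on the point $z$, is *correct* with probability at least $1-\rho$. Here correct means
$$\xi\in F(z)\quad\text{and}\quad\langle\xi,z-x^*\rangle\ge0.$$

**(H2′)** $F$ is upper semicontinuous, with nonempty compact convex values.

Subject to (H1$_\rho$), all answers may be chosen by an adversary. The assumption holds if (H1) holds and answers fall outside $F(z)$ with conditional probability at most $\rho$. It also covers some problems without dual solutions. For example, let $F(z)$ be the convex hull of finitely many vectors, one of which is returned uniformly at random. Then at each $z$ a fraction $\rho$ of them may violate (1.1).

Our accuracy measure is modeled on that of Goldstein [3].

**Definition 2.1.** A point $x\in C$ is an *$\varepsilon$-solution* if for every $w\in C\cap B(x,1)$ there are $z\in C\cap B(x,\varepsilon)$ and $\eta\in F(z)$ with $\langle\eta,x-w\rangle\le\varepsilon$.

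If $F$ satisfies (H2′) and is $\Lambda$-Lipschitz in the Hausdorff metric, the minimax theorem then gives one $\xi\in F(x)$ with $\langle\xi,x-w\rangle\le(1+\Lambda)\varepsilon$ for all such $w$.

We use four classical facts.

**Lemma 2.2.**

(i) (Centerpoint theorem, see [6].) *Every nonempty finite family in $\mathbb R^n$ has a point in its convex hull such that each half-space containing that point contains at least a fraction $1/(n+1)$ of the family.*

(ii) (John, see [6].) *For every convex body $K\subset\mathbb R^d$ there are a point $o$ and a symmetric positive definite matrix $T$ with $B(0,1)\subset T^{-1}(K-o)\subset B(0,d)$.*

(iii) (van Kampen–Flores, see [7, 13].) *Given $m+1$ disjoint triples of points in $\mathbb R^{2m}$, one can choose distinct points $x_i,a_i$ from the $i$-th triple so that $\operatorname{conv}\{x_0,\dots,x_m\}$ meets $\operatorname{conv}\{a_0,\dots,a_m\}$.*

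(iv) (Gauss quadrature, see [11].) *A finite positive measure on $[0,1]$ has the same moments of orders $0,\dots,2r-1$ as a positive measure with at most $r$ atoms in $[0,1]$.*

The next three lemmas will locate the evaluation points.

**Lemma 2.3.** *Let $m\ge1$ be an integer. There is $c>0$ with the following property. For every $h\in(0,1)$ and every nonempty finite $V\subset\mathbb R^n$ of diameter at most $2\sqrt n$, there is $y\in\operatorname{conv}V$ such that, whenever fewer than $ch^{n/m}|V|$ points are removed from $V$, the point $y$ is within $h$ of a convex combination of at most $m$ remaining points.*

*Proof.* Let $X_1,X_2,\dots$ be independent and uniform on $V$, and put
$$q_j=\max_a\ \mathbb P(\|X_1+\dots+X_j-a\|\le h/2).$$
Then $q_0=1$, and a covering by balls gives $q_m\ge c'h^n$. Some $j\in\{1,\dots,m\}$ satisfies $q_j\ge q_m^{1/m}q_{j-1}$. Consider the $j$-tuples whose sums lie in a ball attaining $q_j$, and let $y$ be the mean of one of them. All their means are within $h$ of $y$.

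Let $D\subset V$ satisfy $|D|<q_m^{1/m}|V|/m$. Conditioning on one entry shows that those of these tuples which meet $D$ have total probability at most $j\,q_{j-1}|D|/|V|<q_j$. Hence one of the tuples avoids $D$. □

**Lemma 2.4.** *Let $c,\beta>0$ and let $L\ge2$ be an integer. There is $\gamma\in(0,1)$ with the following property. Let $0\le j\le n$, and let $\pi$ be a probability measure on $B(0,n)\subset\mathbb R^j$ such that*
$$\pi\{x:|\langle e,x\rangle-a|\le s\}\le(cs)^\beta\qquad(\|e\|=1,\ a\in\mathbb R,\ s\ge\gamma).\tag{2.1}$$
*Then there are $y\in\operatorname{conv}\operatorname{supp}\pi$ and a family of $L(\lceil j/2\rceil+1)$ Borel sets, each of measure at least $\gamma$, such that for every $\zeta\in\mathbb R^j$ at least $L-1$ of the sets lie in*
$$\{x:\langle\zeta,x-y\rangle\ge\gamma\|\zeta\|\}.$$

*Proof.* The case $j=0$ is trivial. Let $j\ge1$ and $m=\lceil j/2\rceil$.

*Step 1.* Suppose that $\pi$ vanishes on hyperplanes. We construct $(m+1)$-tuples $X^1,\dots,X^L$ in $\operatorname{supp}\pi$ such that the barycenter $y$ of $X^L$ satisfies
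$$y\in\operatorname{int}\operatorname{conv}(X^\ell\cup X^{\ell'})\qquad\text{whenever }\ell<\ell'.\tag{2.2}$$

Let $O_0,\dots,O_m$ be open sets of positive measure, initially all equal to $\mathbb R^j$. Choose three points of $\operatorname{supp}\pi$ in each, so that any $j+1$ of the chosen points are affinely independent. This is possible because hyperplanes are null. Since $j\le2m$, Lemma 2.2(iii) gives disjoint tuples $X,A\in\prod_iO_i$ whose convex hulls have a common point.

We claim that the barycenter of $A$ is interior to $\operatorname{conv}(X\cup A)$. Let $f$ be affine, nonpositive on $X\cup A$, and zero at that barycenter. Then $f$ vanishes on $A$, and hence at the common point. So it vanishes on the set $X'\subset X$ of points having positive weight in a representation of the common point. The set $X'\cup A$ is affinely dependent, so it has at least $j+2$ points and affinely spans $\mathbb R^j$. Thus $f\equiv0$, which proves the claim.

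By continuity, we can shrink each $O_i$ to an open neighborhood of the $i$-th point of $A$ so that, for all $A',A''\in\prod_iO_i$, the barycenter of $A''$ is interior to $\operatorname{conv}(X\cup A')$. The new sets still have positive measure. Record $X$ and repeat, $L$ times in all. For $\ell<\ell'$, the choice $A'=X^{\ell'}$, $A''=X^L$ in round $\ell$ gives (2.2).

*Step 2.* If the lemma fails, there are counterexamples $\pi_i$ for values $\gamma_i\to0$, in a fixed dimension $j$. We may assume that $\pi_i\to\pi$ weakly. Passing to the limit in (2.1) on open slabs shows that $\pi$ vanishes on hyperplanes.

Take the tuples of Step 1, and $r>0$ such that $B(y,3r)$ lies in every hull in (2.2). For each $\zeta$, all but at most one of the tuples contain a point $x$ with $\langle\zeta,x-y\rangle\ge3r\|\zeta\|$.

Consider the open balls of radius $r$ around the $L(m+1)$ points. Their $\pi_i$-measures are bounded away from zero for large $i$. Averaging points of $\operatorname{supp}\pi_i$ from the balls around $X^L$ gives $y_i\in\operatorname{conv}\operatorname{supp}\pi_i$ with $\|y_i-y\|\le r$. For each $\zeta$, at least $L-1$ balls lie in $\{x:\langle\zeta,x-y_i\rangle\ge r\|\zeta\|\}$. So $\pi_i$ is not a counterexample for large $i$. □

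We now remove condition (2.1) by the familiar device of passing to a subset of maximal density.

**Lemma 2.5.** *Let $\alpha>0$, let $L\ge2$ be an integer, and let $\tau>0$ be small enough in terms of $n,\alpha,L$. Let $V$ be a nonempty finite family in $\mathbb R^d$, $0\le d\le n$, of diameter at most $2\sqrt n$. Then there are*

- *a subspace $E\subset\mathbb R^d$, of dimension $j$,*
- *a point $y\in\operatorname{conv}V$ and a number $\mu\in[\tau^{2n+1},1]$,*
- *$L(\lceil j/2\rceil+1)$ subfamilies of $V$, each with at least $\tau^\alpha|V|$ members,*

*such that for every $\xi\in\mathbb R^d$ the inequality*
$$\langle\xi,v-y\rangle\ge\mu\big(\|P_E\xi\|-\tau\|\xi\|\big)\tag{2.3}$$
*holds for all $v$ in at least $L-1$ of the subfamilies.*

*Proof.* The case $d=0$ is trivial. Put $\theta=\tau^{2n+2}$ and $\beta=\alpha/(2n(2n+3))$. For a nonempty subfamily $S$, let $K_S=\operatorname{conv}S+B(0,\theta)$. Choose $S$ to maximize $|S|/\operatorname{vol}(K_S)^\beta$. Comparison with $V$ gives
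$$\frac{|S|}{|V|}\ge\Big(\frac{\theta}{2\sqrt n+1}\Big)^{d\beta}\ge\tau^{\alpha/2}.$$

Apply Lemma 2.2(ii) to $K_S$, obtaining $o$ and $T$. One of the $n+1$ intervals $(\tau^{2i+2},\tau^{2i}]$, $0\le i\le n$, contains no eigenvalue of $T$. Write it as $(\tau^2a,a]$. Let $E$ be spanned by the eigenvectors with eigenvalues greater than $a$, and put
$$\varphi(v)=P_ET^{-1}(v-o).$$
Let $\pi$ be the image under $\varphi$ of the uniform measure on $S$.

Suppose that $\varphi$ maps a nonempty $S'\subset S$ into a slab of half-width $s\ge\tau^2$ in $E$. Since $\theta/a\le\tau^2$, the set $T^{-1}(K_{S'}-o)$ lies in a slab of half-width $2s$. It also lies in $B(0,d)$. Hence $\operatorname{vol}K_{S'}\le cs\operatorname{vol}K_S$, with $c$ depending only on $n$. Maximality gives $|S'|\le(cs)^\beta|S|$.

Let $\gamma$ be the constant of Lemma 2.4 for $c,\beta,L$. Take $\tau$ so small that $2n\tau\le\gamma$ and $\tau^{\alpha/2}\le\gamma$. Then Lemma 2.4 applies to $\pi$. The preimages in $S$ of its sets have at least $\tau^\alpha|V|$ members each, and its point equals $\varphi(y)$ for some $y\in\operatorname{conv}S$.

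Given $\xi$, take $\zeta=TP_E\xi$. On $L-1$ of the subfamilies,
$$\langle\xi,v-y\rangle=\langle\zeta,\varphi(v)-\varphi(y)\rangle+\langle\xi,P_{E^\perp}(v-y)\rangle\ge\gamma a\|P_E\xi\|-2n\tau^2a\|\xi\|.$$
This gives (2.3) with $\mu=\gamma a$. □

## 3. Algorithm

Fix $\sigma\in(\rho,1/2)$. For each small $\varepsilon$, Lemma 3.4 below supplies numbers $h,p\in(0,1)$.

A *batch* consists of repeated evaluations at one point $z$. The $t$-th batch of the whole run has $b_t=\lceil\log^2(t+1)\rceil$ answers. Any answer of norm greater than $1/\varepsilon$ is replaced by $0$.

We keep a finite set $V$ of candidates for $x^*$. At a current point $y$ we also keep a finite set $W\subset C\cap B(y,1)$ of candidate witnesses that $y$ is not an $\varepsilon$-solution. An answer $\xi$ at $z$ *votes against*
$$v\in V\ \text{ if }\ \langle\xi,v-z\rangle>h/\varepsilon,\qquad\quad w\in W\ \text{ if }\ \langle\xi,y-w\rangle\le\varepsilon/2.\tag{3.1}$$
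A candidate is *outvoted* if more than a fraction $\sigma$ of the batch votes against it.

Call $y\in\operatorname{conv}V$ a *pivot* for $V$ if, for every nonempty finite $W\subset C\cap B(y,1)$, there is $z\in C\cap B(y,\varepsilon)$ with the following property: every nonempty finite family of vectors of norm at most $1/\varepsilon$, taken as a batch at $z$, outvotes at least $p|V|$ points of $V$ or at least $p|W|$ points of $W$. Such a $z$ is a *probe* for $(V,y,W)$.

**Procedure 3.1** (Search$(Q,\varepsilon)$, for a closed cube $Q$ of side at most $1$). Let $V$ be an $h$-net of $C\cap Q$.

1. If $V=\emptyset$, report failure. Otherwise put $V_0=V$, choose a pivot $y$ for $V_0$, and let $W$ be an $(\varepsilon^2/2)$-net of $C\cap B(y,1)$.
2. Take a batch at a probe for $(V_0,y,W)$, and delete the outvoted points from $V$ and $W$.
3. If $W=\emptyset$, return $y$. Otherwise go to Step 1 if $|V|\le(1-p)|V_0|$, and to Step 2 if not.

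**Algorithm 3.2.**

*Initialization.* Choose $x^0\in C$. Start with $R=0$, an empty list of cubes, and an integer $k\ge1$ so large that Lemma 3.4 holds for all $\varepsilon\le2^{-k}$.

*Iteration step.* If the list is empty, increase $R$ by $1$ and refill the list with the closed unit lattice cubes meeting $C\cap B(x^0,R)$. Remove the first cube $Q$ from the list and run Search$(Q,2^{-k})$. If it returns $y$, set $x^k=y$, put the $2^n$ half-size subcubes of $Q$ at the front of the list, and increase $k$ by $1$. In either case, repeat the step.

**Remark 3.3.**

(i) As in [14, 15], the cuts come from (1.1). They act through votes, so the surviving region is generally nonconvex and pivots take the place of projections.

(ii) Evaluating beside $y$ to obtain a strict cut is the extragradient idea, also used in [1]. Using an unsuccessful evaluation to improve the direction is the idea of Konnov's inner search [4].

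(iii) The list implements the leftmost-branch proof of König's lemma. Its purpose is to make the whole sequence converge.

We now show that the algorithm is well defined.

**Lemma 3.4.** *For all small $\varepsilon$, every nonempty finite $V\subset C$ of diameter at most $\sqrt n$ has a pivot, with the following parameters.*

(a) *If $\sigma<1/2$: $h=\varepsilon^3/8$ and $p=c\,\varepsilon^{12\sigma n}$.*

(b) *If $\sigma<\rho_n$: $h=\varepsilon^{12(2n+3)}$ and $p=\varepsilon^{o(1)}$.*

(c) *If $\sigma<1/(n+1)$: $h=\varepsilon^3/8$ and $p=1/(n+1)$.*

*The constants and the $o(1)$ term depend only on $n$ and $\sigma$.*

*Proof.* (a) Put $m=\lceil1/(2\sigma)\rceil-1$. Then $2m\sigma<1$ and $m\ge1/(4\sigma)$, so $3n/m\le12\sigma n$. Apply Lemma 2.3 to $V$ and to $W$, obtaining $y$ and $u$, and let $z=y+\varepsilon(u-y)$.

Suppose that a batch outvotes less than a fraction $p$ of each set. Then there are $y'$ and $u'$ within $h$ of $y$ and $u$, which are convex combinations of at most $m$ surviving points of $V$ and of $W$, respectively. Let $\xi$ be an answer. If $\langle\xi,y-u'\rangle\le\varepsilon/2$, it votes against one of the points forming $u'$. Otherwise
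$$\langle\xi,y'-z\rangle>\varepsilon^2/2-h/\varepsilon-h>h/\varepsilon,$$
so it votes against one of the points forming $y'$. Thus every answer votes against one of at most $2m$ survivors. This gives $1\le2m\sigma$, a contradiction.

(b) Fix $L$ with $(1-1/L)\rho_n>\sigma$, and fix $\alpha>0$. Apply Lemma 2.5 to $V$ with $\tau=\varepsilon^{12}$. It gives $E$, $j$, $y$, $\mu$ and $L(\lceil j/2\rceil+1)$ subsets of $V$, which we call *outer sets*.

Now let $W$ be given. For $w\in B(y,1)$ write $\tilde w=P_{E^\perp}(w-y)$. Fix an orthonormal basis of $E^\perp$, and let $\lambda(w)\le1$ be the largest absolute coordinate of $\tilde w$, with $\lambda(w)=0$ if $j=n$.

Divide $W$ into at most $2n+1$ classes. The *small class* consists of the points with $\lambda(w)\le\varepsilon^2/(4\sqrt n)$. The other points are classified by a signed basis vector $e$ with $\langle e,\tilde w\rangle=\lambda(w)$. Let $W'$ be a class with the most members. We define $u\in\operatorname{conv}W$ and a family of *inner sets* as follows.

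- If $W'$ is the small class, take any $u\in W$, and let the inner sets be $L$ copies of $W'$.
- Otherwise the vectors $\hat w=\tilde w/\lambda(w)$, $w\in W'$, lie in an affine space of dimension $n-j-1$ and have diameter at most $2\sqrt n$. Apply Lemma 2.5 to them, with the same $\tau$. Its subfamilies are the inner sets. Write its point as a convex combination $\hat u=\sum c_w\hat w$, and put
$$Z=\sum\frac{c_w}{\lambda(w)}\le\frac{4\sqrt n}{\varepsilon^2},\qquad u=\frac1Z\sum\frac{c_w}{\lambda(w)}\,w.$$
Then $\hat u=Z\tilde u$.

For $j<n$ we have $\lceil j/2\rceil+\lceil(n-j-1)/2\rceil\le\lceil n/2\rceil$. In both cases, therefore, there are at most $L/\rho_n$ outer and inner sets in total.

Put $z=y+\mu\varepsilon^6(u-y)$. We claim that every $\xi$ with $\|\xi\|\le1/\varepsilon$ votes against all points of at least $L-1$ of these sets.

*Case 1: $\|P_E\xi\|\ge\varepsilon^4$ or $\langle\xi,y-u\rangle\ge\varepsilon^4$.* By (2.3), on $L-1$ outer sets,
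$$\langle\xi,v-z\rangle\ge\mu\big(\|P_E\xi\|+\varepsilon^6\langle\xi,y-u\rangle-\varepsilon^{11}\big).$$
The bracket is at least $\min\{\varepsilon^4-\varepsilon^5,\varepsilon^{10}\}-\varepsilon^{11}\ge\varepsilon^{11}$. Since $\mu\varepsilon^{11}>h/\varepsilon$, the claim holds.

*Case 2: both quantities are less than $\varepsilon^4$.* For every $w\in B(y,1)$,
$$|\langle\xi,w-y\rangle-\langle\xi,\tilde w\rangle|\le\varepsilon^4.\tag{3.2}$$
On the small class this gives $\langle\xi,y-w\rangle\le\varepsilon^4+\varepsilon/4\le\varepsilon/2$.

If $W'$ is another class, (3.2) gives $\langle\xi,\tilde u\rangle\ge-2\varepsilon^4$, and so $\langle\xi,\hat u\rangle\ge-8\sqrt n\,\varepsilon^2$. By (2.3), $\langle\xi,\hat w-\hat u\rangle\ge-\varepsilon^{11}$ on $L-1$ inner sets. On those sets, using $0<\lambda(w)\le1$ and (3.2),
$$\langle\xi,y-w\rangle\le8\sqrt n\,\varepsilon^2+\varepsilon^{11}+\varepsilon^4\le\varepsilon/2.$$
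This proves the claim.

By averaging, at least a fraction $(1-1/L)\rho_n>\sigma$ of any batch votes against all points of some one set. Hence $y$ is a pivot with $p=\varepsilon^{12\alpha}/(2n+1)$. Letting $\alpha$ tend to zero sufficiently slowly with $\varepsilon$ gives (b).

(c) Let $y$ and $u$ be centerpoints of $V$ and $W$, and put $z=y+\varepsilon(u-y)$. Let $\hat\xi$ be a centerpoint of the batch. If $\langle\hat\xi,y-u\rangle\le\varepsilon/2$, then $\hat\xi$ votes against every $w$ with $\langle\hat\xi,w-u\rangle\ge0$. Otherwise it votes against every $v$ with $\langle\hat\xi,v-y\rangle\ge0$. So it votes against at least a fraction $1/(n+1)$ of $W$ or of $V$.

For each such candidate, the vectors voting against it form a half-space containing $\hat\xi$, or the whole space. They include at least a fraction $1/(n+1)>\sigma$ of the batch, so the candidate is outvoted. □

Call a batch *good* if at most a fraction $\sigma$ of its original answers are incorrect.

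**Lemma 3.5.** *Whatever the answers, Search$(Q,\varepsilon)$ ends after at most $T_\varepsilon=O(p^{-2}\log^2(1/\varepsilon))$ batches. If all its batches are good, then the following hold.*

(i) *It does not fail when $x^*\in Q$.*

(ii) *If it returns $y$, and $F$ is bounded by $1/\varepsilon$ on $C\cap B(y,\varepsilon)$, then $y$ is an $\varepsilon$-solution. The vectors $\eta$ in Definition 2.1 can be chosen among the correct answers received while $y$ was the pivot.*

*Proof.* Each batch either ends the work at the current pivot or reduces $|W|$ by a factor $1-p$. Each change of pivot reduces $|V_0|$ by a factor $1-p$. The logarithms of the initial sizes of both nets are $O(\log(1/\varepsilon))$. This gives the bound.

(i) Let $v^*$ be a net point within $h$ of $x^*$. A correct answer, whether or not it was replaced by $0$, satisfies
$$\langle\xi,v^*-z\rangle\le\langle\xi,v^*-x^*\rangle\le h/\varepsilon.$$
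So $v^*$ is never outvoted.

(ii) Every point $w$ of the last net $W$ was outvoted in a good batch. Hence some correct answer $\eta$, which was not replaced, satisfies $\langle\eta,y-w\rangle\le\varepsilon/2$. Moving $w$ by at most $\varepsilon^2/2$ changes the left side by at most $\varepsilon/2$. □

## 4. Convergence analysis

**Theorem 4.1.** *Assume (H1$_\rho$) and (H2′), and let $\rho<\sigma<1/2$. Run Algorithm 3.2 with any applicable choice of parameters from Lemma 3.4. With probability one, the following hold.*

*The sequence $\{x^k\}$ is infinite and converges to a solution of GVI$(F,C)$. For all large $k$, the point $x^k$ is an $\varepsilon$-solution with $\varepsilon=2^{-k}$. The number of evaluations made until $x^k$ is produced is, for all large $k$, at most*

- *$\varepsilon^{-25\sigma n}$ with choice (a);*
- *$\varepsilon^{-o(1)}$ with choice (b), which needs $\sigma<\rho_n$;*
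- *$\log^4(1/\varepsilon)$ with choice (c), which needs $\sigma<1/(n+1)$.*

*Proof.* By the Azuma–Hoeffding inequality, batch $t$ is not good with probability at most $\exp(-2(\sigma-\rho)^2b_t)$. These bounds are summable. Hence, almost surely, all but finitely many batches are good. Fix such a run.

Suppose that the list is refilled after the last bad batch, with $R\ge\|x^*-x^0\|$. It then contains a cube containing $x^*$. By Lemma 3.5(i), such a cube is removed only to be replaced by its subcubes, so there is no further refill. Thus there are finitely many refills. Every search ends and every failure shortens the list, so infinitely many searches succeed.

After the last refill, all descendants of a cube are handled before any cube behind it. One unit cube $Q_0$ has infinitely many successful descendants, and once it is reached the algorithm never leaves its descendants. The same holds for one of its half-size subcubes $Q_1$, and so on. For every $\ell$ we therefore have $x^k\in Q_\ell$ for all large $k$. Since $Q_\ell$ has side $2^{-\ell}$, the sequence converges to some $\bar x\in C$.

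By (H2′), $F$ has a closed graph and is bounded near $\bar x$. Lemma 3.5(ii) shows that $x^k$ is a $2^{-k}$-solution for large $k$. Let $w\in C\cap B(\bar x,1/2)$. For large $k$ there are $z^k\in C\cap B(x^k,2^{-k})$ and $\eta^k\in F(z^k)$ with
$$\langle\eta^k,x^k-w\rangle\le2^{-k}.\tag{4.1}$$
A cluster point $\eta$ of $\{\eta^k\}$ lies in $F(\bar x)$ and satisfies $\langle\eta,w-\bar x\rangle\ge0$. The minimax theorem, applied to the compact convex sets $F(\bar x)$ and $C\cap B(\bar x,1/2)$, gives one $\xi\in F(\bar x)$ that works for all such $w$. By convexity it works for all $w\in C$. So $\bar x$ is a solution.

Finally, each search consumes one cube and each success adds $2^n$. Hence $O(k)$ searches precede $x^k$. By Lemma 3.5 they use
$$t=O\big(k^3\max_{i\le k}p(2^{-i})^{-2}\big)$$
batches, where $i$ ranges over the indices used, and at most $tb_t$ evaluations. Lemma 3.4 now gives the three bounds. □

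Zhu and Tang allow nonconvex values, and their algorithm optimizes over the sets $F(z)$. The next result covers that setting.

**Corollary 4.2.** *Replace (H2′) by (H2), and fix a selection $\xi(\cdot)$ of $F$. Assume (H1$_\rho$), where a correct answer at a probe $z$ with pivot $y$ must in addition be a point of $F(z)$ nearest to $\xi(y)$. Then all conclusions of Theorem 4.1 hold.*

*Proof.* Convexity of the values was used only in the minimax step. Pass to a subsequence with $\xi(x^k)\to\bar\xi\in F(\bar x)$. By Lemma 3.5(ii), the vector $\eta^k$ in (4.1) can be taken nearest to $\xi(x^k)$ in $F(z^k)$. Under (H2), $F$ is Hausdorff continuous, so $\eta^k\to\bar\xi$ along this subsequence, for every $w$. Thus $\langle\bar\xi,w-\bar x\rangle\ge0$ for all $w\in C\cap B(\bar x,1/2)$, and hence on $C$. □

Under (H1) and with exact access to the sets $F(z)$, these answers can be produced with $\rho=0$. So every problem covered by [15, Theorem 4.4] is covered here.

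**Remark 4.3.** Probability was used only to show that all but finitely many batches are good. Suppose instead that the incorrect answers occur at arbitrary times, with upper asymptotic density less than $\sigma$. Take $b_t=t!$. Since $b_1+\dots+b_t=(1+o(1))b_t$, all but finitely many batches are good. Convergence therefore holds deterministically, although the bounds on evaluations no longer follow.

We turn to optimality. The polynomials in the next example are of the kind used in the Chebyshev–Markov–Stieltjes theory [11].

**Example 4.4.** Let $n\ge3$, $r_1=1$ and $r_2=\lceil n/2\rceil-1$. For $s\in[0,1]$ define points of $\mathbb R^n$, padded with zeros, by
$$\Gamma_1(s)=(0,s,0,\dots),\qquad\Gamma_2(s)=(1,0,s,s^2,\dots,s^{2r_2-1},0,\dots).$$
Let $C\subset[0,1]^n$ be the convex hull of the two curves. For small $\varepsilon$, put $\delta=4(\sqrt n+1)\varepsilon<1/4$. For $x^*=\Gamma_i(s^*)$ define
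$$F(z)=\min\Big\{1,\frac{\|z-x^*\|}{\delta}\Big\}\cdot\big\{\xi\in B(0,1):\langle\xi,z-x^*\rangle\ge\delta|z_1-x_1^*|\big\}.$$
Then the following hold.

(i) $F$ has convex values and satisfies (H1) and (H2).

(ii) Every $\varepsilon$-solution $x$ satisfies $|x_1-x_1^*|<1/2$.

(iii) These problems have oracles satisfying (H1$_{\rho_n}$) for which any method, randomized or not, needs at least $c\,\varepsilon^{-1/n}$ evaluations to find an $\varepsilon$-solution with probability at least $3/4$ for every $(i,s^*)$.

*Proof.* (i) The values are compact and convex, the graph is closed, and $x^*$ is a dual solution. For $z\ne x^*$, the unit vector along $z-x^*$ satisfies the linear constraint strictly. This gives nonemptiness and lower semicontinuity there. At $x^*$ the scalar factor gives continuity.

(ii) Apply Definition 2.1 with $w=x+(x^*-x)/\sqrt n$. We get $z\in C\cap B(x,\varepsilon)$ and $\eta\in F(z)$ with
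$$\langle\eta,z-x^*\rangle\le(\sqrt n+1)\varepsilon=\delta/4.$$
If $\|z-x^*\|\ge\delta$, this gives $|z_1-x_1^*|\le1/4$. Otherwise the same bound follows from $\delta<1/4$. Hence $|x_1-x_1^*|\le1/4+\varepsilon<1/2$.

(iii) We first construct answers that do not depend on $x^*$. By Lemma 2.2(iv), each $z\in C$ is a convex combination of $r_1$ points of $\Gamma_1$ and $r_2$ points of $\Gamma_2$, allowing repetitions and zero weights. Fix such a representation measurably in $z$. The total weights of the two curves are $m_1=1-z_1$ and $m_2=z_1$.

Fix $l\in\{1,2\}$ and write $r=r_l$. Let $s_1\le\dots\le s_r$ be the parameters of the points on $\Gamma_l$, which we call its *nodes*. Put $P(s)=\prod_a(s-s_a)$ and
$$p_0=-\frac{P^2}{s-s_1},\qquad p_a=-\frac{P^2}{(s-s_a)(s-s_{a+1})}\quad(0<a<r),\qquad p_r=\frac{P^2}{s-s_r}.$$
These $r+1$ polynomials have degree at most $2r-1$ and vanish at every node. If $s$ is at distance at least $\kappa\in(0,1)$ from all nodes, exactly one of them is positive at $s$, and the others are at most $-\kappa^n$.

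There is an affine function $f_{l,a}$ equal to $p_a+\kappa^n/2$ on $\Gamma_l$ and to $0$ on the other curve. It is obtained by replacing $1,s$ with $1-x_1,x_2$ if $l=1$, and $1,s,s^2,\dots$ with $x_1,x_3,x_4,\dots$ if $l=2$. Its gradient is bounded by some $K=K(n)$, and $f_{l,a}(z)=m_l\kappa^n/2$.

Choose $\kappa=(2K\delta)^{1/n}$ and put $\xi_{l,a}=\nabla f_{l,a}/K$. There are
$$(r_1+1)+(r_2+1)=1/\rho_n$$
of these vectors. The *reference oracle* returns one of them uniformly at random.

Now let $x^*=\Gamma_i(s^*)$. Call $z$ *revealing* if $s^*$ is within $\kappa$ of one of its nodes on $\Gamma_i$. Suppose that $z$ is not revealing. For $l\ne i$ and every $a$,
$$\langle\xi_{l,a},z-x^*\rangle=\delta m_l=\delta|z_1-x_1^*|.$$
For $l=i$, all but one of the vectors satisfy $\langle\xi_{i,a},z-x^*\rangle\ge\delta$. There is at least one such vector, so $\|z-x^*\|\ge\delta$. Hence all but at most one of the $1/\rho_n$ vectors belong to $F(z)$.

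Let the true oracle act as the reference oracle at points that are not revealing, and return the element of $F(z)$ of least norm elsewhere. It satisfies (H1$_{\rho_n}$).

Choose $(i,s^*)$ uniformly from $\{1,2\}\times[0,1]$. Couple a run of at most $N$ evaluations with the run of the same method against the reference oracle, which is independent of $(i,s^*)$. The two runs agree unless the reference run uses a revealing point, and this has probability at most $2r_2\kappa N$. The output of the reference run satisfies $|x_1-x_1^*|<1/2$ with probability at most $1/2$.

By (ii), the method succeeds with average probability at most $1/2+2r_2\kappa N$. Therefore $N\ge1/(8r_2\kappa)=c\,\varepsilon^{-1/n}$. □

Let $N_n(\rho,\varepsilon)$ be the least $N$ with the following property. For every nonempty closed convex $C\subset[0,1]^n$, some method, possibly randomized, makes at most $N$ evaluations and outputs an $\varepsilon$-solution with probability at least $3/4$, whenever $F(C)\subset B(0,1)$ and (H1$_\rho$) and (H2′) hold.

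**Theorem 4.5.** *Fix $n\ge3$ and $\rho$, and let $\varepsilon\to0$.*

(i) *If $\rho<\rho_n$, then $N_n(\rho,\varepsilon)\le\varepsilon^{-o(1)}$.*

(ii) *If $\rho_n\le\rho<1/2$, then $c\,\varepsilon^{-1/n}\le N_n(\rho,\varepsilon)\le\varepsilon^{-25\rho n}$.*

(iii) *If $\rho\ge1/2$, then $N_n(\rho,\varepsilon)=\infty$. Moreover, no method converges to a solution with probability greater than $1/2$ on every problem of the class.*

*The negative statements remain true for convex-valued mappings satisfying (H1) and (H2).*

*Proof.* For the upper bounds, take $\sigma$ slightly larger than $\rho$. Run Search$([0,1]^n,\varepsilon)$ with the constant batch size
$$b=\Big\lceil\frac{\log(4T_\varepsilon)}{2(\sigma-\rho)^2}\Big\rceil.$$
With probability at least $3/4$ all batches are good, and Lemma 3.5 then gives an $\varepsilon$-solution. The cost is at most $bT_\varepsilon$. Use Lemma 3.4(b) for (i), and Lemma 3.4(a) with $24\sigma<25\rho$ for (ii). The lower bound in (ii) is Example 4.4.

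For (iii), let $C$ be the segment $[0,e_1]$, and let $F_i(z)=\{z-ie_1\}$ for $i=0,1$. The point $ie_1$ is the unique solution for $F_i$, and it is a dual solution. Taking $w=ie_1$ in Definition 2.1 shows that every $\varepsilon$-solution is within $\sqrt{2\varepsilon}$ of it. The oracle that returns $z$ or $z-e_1$ with equal probabilities satisfies (H1$_{1/2}$) for both problems. Every method therefore has the same law on both, while the two success events are disjoint. □

## 5. Concluding remarks

For upper semicontinuous mappings with compact convex values, the convergence conclusion of [15] needs the dual inequality only for a majority of the answers, in the sense of (H1$_\rho$) with $\rho<1/2$. The remaining answers may be arbitrary. For $n\ge3$, subpolynomial worst-case cost is possible exactly when $\rho<1/(\lceil n/2\rceil+2)$. This exceeds the centerpoint limit $1/(n+1)$ for every $n\ge4$, by a factor tending to two.

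The results have several limitations. We count evaluations only, and the nets and pivots are expensive to compute. The $o(1)$ term comes from a compactness argument and is not explicit. The lower bound concerns answers consisting of one vector, and its instances depend on $\varepsilon$. The limit in Theorem 4.1 is a solution, but we do not claim that it is a dual solution. We have not determined the exact exponent in Theorem 4.5(ii), or whether subpolynomial cost is possible for $n=2$ and $1/3\le\rho<1/2$.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, FOCS (2026), arXiv:2504.03432.

[2] R. S. Burachik, R. Díaz Millán, *A projection algorithm for non-monotone variational inequalities*, Set-Valued Var. Anal., **28** (2020), 149–166.

[3] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Programming, **13** (1977), 14–22.

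[4] I. V. Konnov, *Combined relaxation methods for variational inequalities*, Springer, Berlin, (2001).

[5] A. Krishnamurthy, T. Lykouris, C. Podimata, R. Schapire, *Contextual search in the presence of irrational agents*, STOC (2021).

[6] J. Matoušek, *Lectures on discrete geometry*, Springer, New York, (2002).

[7] J. Matoušek, *Using the Borsuk–Ulam theorem*, Springer, Berlin, (2003).

[8] H. Mendes, M. Herlihy, N. Vaidya, V. K. Garg, *Multidimensional agreement in Byzantine systems*, Distrib. Comput., **28** (2015), 423–441.

[9] A. Pelc, *Searching games with errors: fifty years of coping with liars*, Theoret. Comput. Sci., **270** (2002), 71–109.

[10] A. Soleymani, G. Farina, P. Jaillet, *Resolvent ellipsoid for Minty set inclusions*, (2026), arXiv:2611.11691.

[11] G. Szegő, *Orthogonal polynomials*, 4th ed., Amer. Math. Soc., Providence, (1975).

[12] N. Tupitsa, A. J. Almansoori, Y. Wu, M. Takáč, K. Nandakumar, S. Horváth, E. Gorbunov, *Byzantine-tolerant methods for distributed variational inequalities*, NeurIPS (2023).

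[13] E. R. van Kampen, *Komplexe in euklidischen Räumen*, Abh. Math. Sem. Univ. Hamburg, **9** (1933), 72–78.

[14] M.-L. Ye, Y.-R. He, *A double projection method for solving variational inequalities without monotonicity*, Comput. Optim. Appl., **60** (2015), 141–150.

[15] M. Zhu, G.-J. Tang, *A projection-type method for generalized variational inequalities with dual solutions*, J. Nonlinear Sci. Appl., **10** (2017).
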